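\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\lex}{lexmax}

\begin{document}
\title{Dynamic Games with Atomic Public Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which public signals guarantee the existence of subgame-perfect equilibria in continuous dynamic games with almost perfect information. Consider the games with Nature and finitely many players, at most $k$ of whom move at any stage. After each stage, draw one independent, payoff-irrelevant public signal with a fixed law $\mu$. All these games then have subgame-perfect equilibria if and only if each atom of $\mu$, taken in decreasing order, is at most $1/k$ of the mass that remains after it. Necessity is shown by a single four-stage game with $k+1$ players. Thus no finite-valued signal guarantees existence, a suitable geometric signal does, and the least entropy that suffices is $(k+1)\log_2(k+1)-k\log_2 k$ bits per stage. We also find the exact conditions, for a given number $n\ge2$ of players, under which such a signal can replace the atomless transitions in the two existence results of He and Sun for continuous games.
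\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

A dynamic game with compact action sets and continuous payoffs need not have a subgame-perfect equilibrium. Existence holds under perfect information when there are no chance moves \citep{Harris1985,HL1987}. It can fail when players move simultaneously \citep{HRR1995}, and also under perfect information when Nature is present \citep{LM2003}.\footnote{Two-player zero-sum games are an exception; see \cite{HRR1995} and, for pure strategies under perfect information, \cite{CHSX}.}

The known general remedy is atomless noise. \cite{HRR1995} restored existence by adding a uniformly distributed public signal at every stage; see also \cite{RR2002}. \cite{HS2015} showed that it is enough for Nature's own move to be atomless at every stage other than those where one player moves alone. Under this condition they also obtained pure-strategy equilibria in games with perfect information. \cite{BD2021} proved that, when Nature's moves are atomless, a public signal adds no equilibrium payoffs.

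\citet[Remark~5]{HS2015} describe their condition as minimal, because the example of Luttmer and Mariotti violates it.\footnote{Numbered references to \cite{HS2015} are to the arXiv version of March 30, 2015.} That example shows that some noise is needed. It does not tell us whether a die with sufficiently many faces would do, or whether any signal with atoms can work for all games. The purpose of this paper is to answer these questions exactly.

Let a public signal have law $\mu$, with atoms of masses $p_1\ge p_2\ge\cdots$. Call $\mu$ \emph{$k$-fine} if
$$k\,p_j\le 1-p_1-\cdots-p_j\qquad\mbox{for every }j.$$
Theorem~\ref{thm-main} shows that one such signal per stage guarantees a subgame-perfect equilibrium in every continuous game with at most $k$ movers per stage if and only if $\mu$ is $k$-fine. The total number of players can be any finite number, and the horizon can be infinite. The lower bound comes from one explicit game with $k+1$ players, which has an equilibrium precisely when the signal is $k$-fine.

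So small atoms are neither necessary nor sufficient. Every die fails, already for two players with perfect information. On the other hand, the number of tosses of a fair coin up to the first head gives a pure-strategy equilibrium in every continuous game with one mover per stage. This signal has two bits of entropy, and no signal with less entropy has the same property. A signal works for all $k$ at once only if it is atomless. To the best of our knowledge, no earlier general existence theorem for these games allows a fixed signal with atoms, and no earlier example defeats all finite-valued signals.

We then turn to the timing of \cite{HS2015}, in which there is no noise at stages where one player moves alone. Fix the number $n\ge2$ of players. A signal can replace atomless transitions in their Proposition~3, which gives an equilibrium that is deterministic at those stages, if and only if it is $n$-fine. It can do so in their Corollary~3, on perfect information, if and only if it is $(n-1)$-fine.

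Our examples use a chance move that degenerates at one history, as in \cite{LM2003}. The main example also has a first mover who is drawn toward the history where correlation is lost, as in \cite{HRR1995}. The new feature is that equilibrium forces the signal to reproduce an arbitrary prescribed lottery exactly. For sufficiency, we start from the equilibrium payoff correspondences that \cite{HS2015} provide for uniform signals, and run their forward induction through extreme points only. The use of extreme continuation payoffs goes back to \cite{APS1990}. Since only the payoffs of the $k$ movers enter the incentive constraints, a dimension count in the manner of \cite{Dubins1962} shows that lotteries with $k+1$ outcomes are enough. The $k$-fine laws are those that can generate all such lotteries. For $k=1$ this elementary fact goes back to \cite{Kakeya1914}, and the greedy argument for it is familiar from repeated games \citep{Sorin1986,FM1991}.

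Section~\ref{sec-model} gives the model and the main result, and Section~\ref{sec-example} describes the main example. Section~\ref{sec-variations} treats the timing of He and Sun. The proofs are collected in the Appendix.

\section{Model and main result}\label{sec-model}

We use the continuous model of \citet[Section~4.2]{HS2015}, without any atomlessness assumption. The set of players is $I=\{1,\ldots,n\}$. The set $H_0$ of starting points, the action spaces $X_{ti}$ and the state spaces $S_t$ are Polish.

At stage $t\ge1$, the players observe the history $h\in H_{t-1}$ and simultaneously choose actions $x_i\in A_{ti}(h)\subseteq X_{ti}$. Each correspondence $A_{ti}$ is continuous with nonempty compact values, and $A_t=\prod_iA_{ti}$. Nature then draws a state $s$ with law $f_{t0}(\cdot|h,x)$. This law is weakly continuous in $(h,x)$ and is concentrated on $A_{t0}(h,x)\subseteq S_t$, where $A_{t0}$ is continuous with nonempty closed values. The set $H_t$ is the graph of $A_{t0}$, and $H_\infty$ is the set of infinite histories.

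The payoff function $u\colon H_\infty\to\bR^n$ is bounded and continuous. It is also continuous at infinity: the supremum of $\|u(h)-u(h')\|$ over pairs that agree up to stage $t$ tends to $0$ as $t\to\infty$. We call such a game $G$ a \emph{continuous dynamic game}. A finite horizon is the case in which all late stages are trivial.

Player $i$ is \emph{active} at stage $t$ if $A_{ti}$ is not point valued. Let $I_t$ be the set of active players. The \emph{width} of $G$ is $\max_t|I_t|$. In a game of width one, the players and Nature move one after another with perfect information.

Let $\mu_1,\mu_2,\ldots$ be Borel probability measures on $[0,1]$. In the extended game $G[(\mu_t)]$, a signal $r_t$ with law $\mu_t$ is drawn at the end of stage $t$, independently of everything else, and is publicly observed. Signals do not affect the action sets, the transitions or the payoffs. We write $\bar H_t$ for the set of histories including signals, and $G[\mu]$ for the extended game when all $\mu_t$ equal $\mu$. Public randomization is the case of Lebesgue measure, $\mu=\Leb$.

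A strategy of player $i$ is a sequence of Borel mappings that assign to each $h\in\bar H_{t-1}$ a probability measure on $A_{ti}(h)$. A \emph{subgame-perfect equilibrium} is a strategy profile from which no player can profitably deviate in the subgame at any $h\in\bar H_t$, $t\ge0$.

\begin{defn}[Fine signals]
List the masses of the atoms of $\mu$ as $p_1\ge p_2\ge\cdots$. The list may be empty, finite or infinite. Put $T_j=1-p_1-\cdots-p_j$. For an integer $k\ge0$, the law $\mu$ is $k$-fine if $kp_j\le T_j$ for every $j$ in the list.
\end{defn}

For example, a law with a single atom is $k$-fine if and only if that atom has mass at most $1/(k+1)$. The main result refers to a game $\Gamma_k$ with four stages, $k+1$ players and width $k$, which is defined in Section~\ref{sec-example}.

\begin{thm}\label{thm-main}
For $k\ge1$ and a Borel probability measure $\mu$ on $[0,1]$, the following statements are equivalent.
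\begin{enumerate}
\item The law $\mu$ is $k$-fine.
\item For every continuous dynamic game $G$ of width at most $k$, the game $G[\mu]$ has a subgame-perfect equilibrium.
\item The game $\Gamma_k[\mu]$ has a subgame-perfect equilibrium.
\end{enumerate}
When they hold, the equilibrium in (2) can be chosen to be deterministic at every stage with one active player. At the same time, its payoff at a given starting point can be any extreme point of the convex hull of the subgame-perfect equilibrium payoffs of $G[\Leb]$ at that point.
\end{thm}

In particular, a $k$-fine signal attains each player's best and worst equilibrium payoff under public randomization.

The entropy of $\mu$ is $\sum_jp_j\log_2(1/p_j)$ if $\mu$ is purely atomic, and is infinite otherwise. Say that $\mu$ \emph{guarantees existence at width $k$} if statement (2) holds.

\begin{coro}\label{coro-entropy}
\begin{enumerate}
\item No law with finite support guarantees existence at width one.
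\item The least entropy of a law that guarantees existence at width $k\ge1$ is
$$(k+1)\log_2(k+1)-k\log_2k.$$
It is attained exactly by the geometric laws with $p_j=k^{j-1}/(k+1)^j$ for all $j\ge1$.
\item A law guarantees existence at every width if and only if it is atomless.
\end{enumerate}
\end{coro}

\section{A lottery with voluntary participation}\label{sec-example}

Let $\Delta_k$ be the set of probability vectors $\lambda=(\lambda_0,\ldots,\lambda_k)$, and let $e_0,\ldots,e_k$ be the unit vectors of $\bR^{k+1}$. Say that $\mu$ \emph{generates} $\lambda$ if some Borel mapping from $[0,1]$ to $\{0,\ldots,k\}$ has law $\lambda$ under $\mu$.

Fix $\lambda\in\Delta_k$. In the game $\Gamma(\lambda)$, players $1,\ldots,k$ are participants and player $k+1$ is the organizer of a lottery. Participant $i$ is offered a ticket at the price $\lambda_i-\theta$, where $\theta$ is a discount. The stages are the following.
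\begin{enumerate}
\item The organizer chooses $\theta\in[0,1]$.
\item Each participant $i$ chooses $a_i\in\{0,1\}$, where $a_i=1$ means buying a ticket. Nature then draws $s\in[0,1]^{k+1}$ with law $\sum_{j=0}^k\lambda_j\delta_{\theta e_j}$.
\item The organizer announces a winner $c\in\{0,\ldots,k\}$, where $0$ stands for nobody.
\item Participant $1$, acting as an auditor, announces $d\in\{0,\ldots,k\}$.
\end{enumerate}
Put $\pi_i=a_i(\one_{\{c=i\}}-\lambda_i)$. The payoffs are
\begin{align*}
u_1&=\pi_1+a_1\theta+\big(s_d-\max_js_j\big),\\
u_i&=\pi_i+a_i\theta\qquad(2\le i\le k),\\
u_{k+1}&=-\theta-\sum_{i=1}^ki\,\pi_i-(k+1)\one_{\{c\ne d\}}-\one_{\{a\ne(1,\ldots,1)\}}.
\end{align*}
Let $\Gamma_k$ be the game with $H_0=\Delta_k$ in which $\Gamma(\lambda)$ is played from the starting point $\lambda$. It is a continuous dynamic game of width $k$.

When $\theta>0$, the state reveals a draw from $\lambda$, and the auditor makes the organizer follow it. The organizer wants to lower $\theta$ to $0$. At $\theta=0$, however, the state reveals nothing, and the lottery has to be run on the public signal.

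\begin{prop}\label{prop-example}
Let the laws $\mu_t$ be arbitrary. If $\Gamma(\lambda)[(\mu_t)]$ has a subgame-perfect equilibrium, then $\mu_2$ generates $\lambda$.
\end{prop}

Thus an inadequate signal at one stage destroys existence even if the signals at all other stages are uniform.

\begin{rmk}\label{rmk-relevant}
Theorem~\ref{thm-main} concerns signals that are independent of the state and irrelevant to payoffs. For the state itself, no positive bound on the mass of the atoms is enough. Take $k=1$, $\lambda=(\frac12,\frac12)$, $0<\epsilon<1$ and no signals. Let Nature draw $s=(\theta+\omega)e_j\in[0,2]^2$, where $j$ has law $\lambda$ and $\omega$ is independent with law $\epsilon\delta_0+(1-\epsilon)\Leb$. The atoms of each transition at stage~2 have total mass $\epsilon$, and the game has no subgame-perfect equilibrium; see Subsection~\ref{subsec-proof-example}.
\end{rmk}

\section{Variations of the main result}\label{sec-variations}

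Call stage $t$ \emph{solitary} if exactly one player is active and $S_t$ is a singleton. \cite{HS2015} need no noise at solitary stages. In this section we allow the signal to be omitted there.

\subsection{Dynamic games with partially perfect information}

A solitary stage at which no signal is drawn is called \emph{silent}. Every other stage $t$ has a signal with some law $\mu_t$, which may be a point mass. Define sets of players by $D_1=\emptyset$ and
$$J_t=D_t\cup I_t,\qquad
D_{t+1}=\begin{cases}J_t,&\mbox{if stage $t$ is silent};\\ \emptyset,&\mbox{otherwise}.\end{cases}$$
So $J_t$ consists of the players who have been active since the last signal, up to and including stage $t$.

\begin{prop}\label{prop-general}
Let $G$ be a continuous dynamic game. Suppose that at each stage $t$ that is not silent, either $\mu_t$ is $|J_t|$-fine or $f_{t0}(\cdot|h,x)$ is atomless for all $(h,x)$. Then the extended game has a subgame-perfect equilibrium that is deterministic at every silent stage and at every stage with $|J_t|=1$.
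\end{prop}

This extends the existence statement in Proposition~3 of \cite{HS2015}, on which our proof builds. Their statement is the case in which all solitary stages are silent, all other stages have atomless transitions, and all signals are point masses.

Let $G\langle\mu\rangle$ be the extension of $G$ in which every solitary stage is silent and every other stage has a signal with law $\mu$. The signals then appear exactly where He and Sun require atomless transitions.

\begin{prop}\label{prop-n}
For $n\ge2$, the following statements are equivalent.
\begin{enumerate}
\item The law $\mu$ is $n$-fine.
\item For every continuous dynamic game $G$ with $n$ players, $G\langle\mu\rangle$ has a subgame-perfect equilibrium that is deterministic at all solitary stages.
\end{enumerate}
\end{prop}

The game $\Gamma_n$ has one player too many to prove this. We use a different example, based on a static game that loses all its equilibria when the payoff vector at a single profile is slightly changed in any direction.

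\subsection{Dynamic games with perfect information}

In this subsection, a game has \emph{perfect information} if each stage either is solitary or has no active player. In $G\langle\mu\rangle$, signals then accompany only the moves of Nature.

\begin{prop}\label{prop-perfect}
For $n\ge2$, the following statements are equivalent.
\begin{enumerate}
\item The law $\mu$ is $(n-1)$-fine.
\item For every continuous dynamic game $G$ with $n$ players and perfect information, $G\langle\mu\rangle$ has a pure-strategy subgame-perfect equilibrium.
\item For every such $G$, the game $G\langle\mu\rangle$ has a subgame-perfect equilibrium.
\end{enumerate}
\end{prop}

\begin{rmk}
We leave one variant undecided. Suppose that the total number of players is fixed at $n$ and the requirement of deterministic play is removed from Proposition~\ref{prop-n}~(2). Then $n$-fineness is sufficient, and $(n-1)$-fineness is necessary by Proposition~\ref{prop-perfect}. We do not know the exact condition in that case.
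\end{rmk}

\section{Appendix}

\subsection{Technical preparations}

\begin{lem}\label{lem-partition}
A law $\mu$ is $k$-fine if and only if it generates every $\lambda\in\Delta_k$. In that case there is a Borel mapping $\psi\colon\Delta_k\times[0,1]\to\{0,\ldots,k\}$ such that $\psi(\lambda,\cdot)$ has law $\lambda$ under $\mu$ for every $\lambda$.
\end{lem}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.

Suppose that $kp_j>T_j$ for some $j$. Choose $\gamma$ with $T_j/k<\gamma<\min\{p_j,1/k\}$, and put $\lambda=(1-k\gamma,\gamma,\ldots,\gamma)$. A set of measure $\gamma$ contains none of the first $j$ atoms. If there were $k$ disjoint such sets, we would have $k\gamma\le T_j$. Hence $\mu$ does not generate $\lambda$.

Now suppose that $\mu$ is $k$-fine. Put $\lambda^0=\lambda$ and $T_0=1$. Assume that $\lambda^{j-1}$ is a nonnegative vector with sum $T_{j-1}$. Its largest coordinate is at least
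$$\frac{T_{j-1}}{k+1}=\frac{T_j+p_j}{k+1}\ge p_j.$$
Let $\psi(\lambda,\cdot)$ send the $j$-th atom to the first index of a largest coordinate, and subtract $p_j$ from that coordinate to obtain $\lambda^j$.

After all atoms have been treated, the remaining (or limiting) vector $\lambda^\infty$ is nonnegative. Its sum is the total mass $T$ of the atomless part $\mu_c$ of $\mu$. If $r$ is not an atom, let $\psi(\lambda,r)$ be the first $i$ with $\mu_c([0,r])\le\lambda^\infty_0+\cdots+\lambda^\infty_i$. The mapping $r\mapsto\mu_c([0,r])$ sends $\mu_c$ to Lebesgue measure on $[0,T]$, so $\psi(\lambda,\cdot)$ has law $\lambda$. Every step is Borel in $(\lambda,r)$.
\end{proof}

Let $\cK$ be the space of nonempty compact subsets of $\bR^n$ with the Hausdorff metric. For $E\in\cK$, $v\in E$ and $J\subseteq I$, define the slice
$$E^J(v)=\{z\in E\colon z_i=v_i\mbox{ for all }i\in J\}.$$
We say that $v$ is \emph{$J$-extreme in $E$} if it is an extreme point of $\co E^J(v)$. For $J=\emptyset$, this means that $v\in\ext\co E$.

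The lexicographic maximum $\lex E$ belongs to $E$ and is an extreme point of $\co E$. Convex hulls, slices, nonempty intersections and sets of maximizers of a coordinate are upper hemicontinuous in their arguments. Hence these operations, and also $\lex$, are Borel.

For convex $K\in\cK$ and $v\in K$, let $F(K,v)$ be the smallest face of $K$ that contains $v$. It is compact, and $v$ lies in its relative interior. The integral of a correspondence is the set of integrals of its Borel selections.

\begin{lem}\label{lem-convex}
Let $K$ range over the convex sets in $\cK$, and let $v\in K$.
\begin{enumerate}
\item The set of pairs $(K,v)$ with $v\in\ext K$ is Borel.
\item Let $L$ be a bounded, convex valued Borel mapping from a Polish space to $\cK$, let $g$ be a Borel selection of $L$, and let $\nu$ be a Borel probability measure. If $\int g\,d\nu$ is an extreme point of $\int L\,d\nu$, then $g\in\ext L$ holds $\nu$-almost everywhere.
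\item If $v$ is $J$-extreme in $K$, then $\dim F(K,v)\le|J|$.
\item On the set of pairs with $\dim F(K,v)\le k$, one can choose $\lambda\in\Delta_k$ and $z_0,\ldots,z_k\in\ext K$ as Borel functions of $(K,v)$ so that $v=\sum_j\lambda_jz_j$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $\zeta(K,v)=\lex\big((K-v)\cap(v-K)\big)$. This is a Borel function, and $v\pm\zeta(K,v)\in K$. The intersection is symmetric about $0$. So $\zeta(K,v)=0$ if and only if the intersection is $\{0\}$, that is, if and only if $v\in\ext K$.

(2) Otherwise there is a Borel set $B$ with $\int_B\zeta(L,g)\,d\nu\ne0$. Then $g\pm\one_B\zeta(L,g)$ are selections of $L$ whose integrals are distinct and have midpoint $\int g\,d\nu$.

(3) If the dimension exceeds $|J|$, some vector $w\ne0$ parallel to $F(K,v)$ has $w_i=0$ for all $i\in J$. Then $v\pm\epsilon w\in K^J(v)$ for small $\epsilon>0$.

(4) The sets $\{z\in K\colon v+(v-z)/m\in K\}$ are Borel functions of $(K,v)$, and they equal $F(K,v)$ for all large $m$. So $F$ is Borel. If $F(K,v)=\{v\}$, then $v$ is extreme and we stop. Otherwise let $z=\lex F(K,v)$, which is an extreme point of $K$ different from $v$. Let $\tau$ be the largest number with $v'=v+\tau(v-z)\in K$. It is upper semicontinuous in $(K,v,z)$, hence Borel. We have $v=(\tau z+v')/(1+\tau)$. Since $v'$ lies in the relative boundary of $F(K,v)$, its smallest face has lower dimension. Repeat the step with $v'$. The procedure stops after at most $k$ steps. If it stops early, pad the list with copies of an extreme point of weight zero.
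\end{proof}

We also use three known results. Part (1) below is due to \cite{Mertens2003}, and part (2) is a form of Lyapunov's theorem; see Lemmas~6 and~5 of \cite{HS2015}. Part (3) is due to \cite{BRN1963}; see \citet[Corollary~18.7]{Kechris1995}.

\begin{lem}\label{lem-known}
Let $Y$ and $Z$ be Polish spaces, $\nu$ a Borel transition probability from $Y$ to $Z$, and $Q\colon Y\times Z\to\cK$ a bounded Borel mapping. Put $M(y)=\int Q(y,z)\,\nu(dz|y)$.
\begin{enumerate}
\item $M$ is a Borel mapping into $\cK$. For each Borel selection $m$ of $M$, there is a jointly Borel selection $q$ of $Q$ with $\int q(y,z)\,\nu(dz|y)=m(y)$ for all $y$.
\item If $\nu(\cdot|y)$ is atomless, then $M(y)=\int\co Q(y,z)\,\nu(dz|y)$.
\item If $B\subseteq Y\times Z$ is Borel and its sections satisfy $\nu(B_y|y)>0$ for all $y$, then $B$ contains the graph of a Borel mapping from $Y$ to $Z$.
\end{enumerate}
\end{lem}

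\subsection{Games with a single discontinuity}

The next lemma is needed only for Proposition~\ref{prop-n}. The construction starts from a cyclic matching pennies game, as in \cite{Jordan1993}, in which the mixing probabilities reveal changes in payoffs. We add reports that amplify any such change.

\begin{lem}\label{lem-rigid}
For each $n\ge2$, there are a static $n$-player game with compact metric action sets and a continuous payoff function $v$, and a profile $x^*$, with the following property. For every $b\in[-\frac12,\frac12]^n\setminus\{0\}$, the game with payoff function $v(x)+\one_{\{x=x^*\}}b$ has no mixed-strategy Nash equilibrium.
\end{lem}

\begin{proof}
Fix $M$ with $18(M^2+1)^{1/4}+n\le M$. Player $i$ chooses $x_i=(a_i,y_i)$, consisting of a sign $a_i\in\{-1,1\}$ and a report $y_i\in Y_i$. Here
$$Y_1=[-M,M],\qquad Y_2=[-M,M]\times[-1,M^2+1],\qquad Y_i=[0,1]\quad(i\ge3).$$
Write $y_2=(y_2',y_2'')$, and define the targets
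$$\xi_1=18\,|y_2''-(y_2')^2|^{1/4}-\sum_{j\ge2}a_j,\qquad\xi_2=(y_1,\;y_1^2+a_1),\qquad\xi_i=0\quad(i\ge3).$$
Each $\xi_i$ takes values in $Y_i$ and does not depend on $x_i$. Let $\eta_i=1$ for $i<n$ and $\eta_n=-1$. With indices taken modulo $n$, put
$$v_i(x)=\eta_ia_ia_{i+1}-\|y_i-\xi_i\|^2,\qquad x_i^*=(1,0).$$

Take $b\in[-\frac12,\frac12]^n$ and an equilibrium of the modified game. We shall show that $b=0$. Let $m_i$ and $\rho_i$ be the expectations of $a_i$ and $\xi_i$. Let $\alpha_i$ be the probability of $x_i^*$, and put $B_i=b_i\prod_{j\ne i}\alpha_j$. Up to an additive constant, player $i$'s expected payoff from an action $(a,y)$ is
$$\eta_ia\,m_{i+1}-\|y-\rho_i\|^2+B_i\one_{\{(a,y)=x_i^*\}}.$$
The set $Y_i$ is convex and has no isolated points. Hence every best reply other than $x_i^*$ has $y=\rho_i$, and
\begin{equation}\label{eq-bonus}
\alpha_i>0\quad\mbox{implies}\quad B_i\ge\|\rho_i\|^2.
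\end{equation}

Step 1. The supremum of the payoff over $y$ is $-\eta_im_{i+1}$ for $a=-1$. For $a=1$ it is $\eta_im_{i+1}+\beta_i$, where
$$\beta_i=\max\{0,B_i-\|\rho_i\|^2\}\in[0,\tfrac12].$$
If $|m_{i+1}|=1$, it follows that $m_i=\eta_im_{i+1}$. Going around the cycle then gives $m_{i+1}=-m_{i+1}$, a contradiction. So every player uses both signs, and $\beta_i=-2\eta_im_{i+1}$. Consequently $m_1\ge0$, $m_j\le0$ for $j\ge2$, and $|m_i|\le\frac14$ for all $i$. In particular, $1-\alpha_i\ge\frac38>\frac13$.

Taking expectations of the targets gives
\begin{align}
\rho_2&=\big((1-\alpha_1)\rho_1,\;(1-\alpha_1)\rho_1^2+m_1\big),\label{eq-rho2}\\
\rho_1&=18(1-\alpha_2)\big(\alpha_1(1-\alpha_1)\rho_1^2+m_1\big)^{1/4}+\sum_{j\ge2}|m_j|.\label{eq-rho1}
\end{align}

Step 2. We show that all $\alpha_i$ are positive. Suppose that $\alpha_l=0$. Then $B_i=\beta_i=0$ for $i\ne l$. Also $\beta_l=0$, since otherwise $x_l^*$ would be the only best reply with sign $1$. Hence all $m_i$ vanish. Moreover $\alpha_1\rho_1^2=0$: this is clear if $l=1$, and follows from (\ref{eq-bonus}) if $l\ne1$. By (\ref{eq-rho1}) and (\ref{eq-rho2}), all $\rho_i$ vanish. So $y_l=0$ almost surely, and $\alpha_l=\frac12$, a contradiction.

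Step 3. By (\ref{eq-bonus}) and (\ref{eq-rho2}), $\alpha_1\ge B_2\ge\rho_1^2/9$. Equation (\ref{eq-rho1}) now gives
$$\rho_1\ge18\cdot\tfrac13\cdot(\rho_1^4/81)^{1/4}=2|\rho_1|.$$
Thus $\rho_1=0$. By (\ref{eq-rho1}) all $m_i$ vanish, and therefore so do all $\rho_i$ and $\beta_i$. The definition of $\beta_i$ gives $B_i\le0$, while (\ref{eq-bonus}) gives $B_i\ge0$. As all $\alpha_j$ are positive, $b=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-example}}\label{subsec-proof-example}

Fix a subgame-perfect equilibrium. At stage~4, participant $1$ chooses $d$ to maximize $s_d$. The term $s_d-\max_js_j$ is therefore zero whenever he follows his equilibrium strategy at that stage, and we omit it below.

Step 1. Let $\theta>0$ and $s=\theta e_j$. Then $d=j$, whatever the earlier actions and signals are. The organizer's choice of $c$ changes $\sum_ii\pi_i$ by at most $k$, while $c\ne j$ costs him $k+1$. So he chooses $c=j$. Thus $c$ has law $\lambda$ after every profile $a$, and participant $i$ expects $a_i\theta$. All participants buy tickets, and the organizer expects $-\theta$.

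Step 2. Since $\theta>0$ can be arbitrarily small, the organizer's equilibrium payoff is at least $0$. Each $\theta>0$ gives him a negative payoff. Hence there is a signal $r_1$ such that he expects at least $0$ in the subgame after $\theta=0$ and $r_1$. We work in this subgame. There,
$$u_{k+1}+\sum_{i=1}^ki\,u_i=-(k+1)\one_{\{c\ne d\}}-\one_{\{a\ne(1,\ldots,1)\}}.$$
Each participant can secure $0$ by choosing $a_i=0$. So every term on the left has nonnegative expectation, while the right side is nonpositive. It follows that $a=(1,\ldots,1)$ and $c=d$ almost surely, and that every player expects exactly $0$. For participant $i$, this says that $c=i$ with probability $\lambda_i$. Hence $c$ has law $\lambda$.

Step 3. In this subgame $a=(1,\ldots,1)$ and $s=0$, so the history before stage~3 is determined by $r_2$. For $\mu_2$-almost all $r_2$, each announcement $c$ that the organizer makes with positive probability is followed by $d=c$ almost surely. It therefore pays him $\sum_ii\lambda_i-c$. These numbers are distinct for distinct $c$, so he does not randomize. Thus $c$ is almost surely a Borel function of $r_2$, and $\mu_2$ generates $\lambda$. \qed

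\medskip

The same argument proves Remark~\ref{rmk-relevant}. Steps~1 and~2 show that, after $\theta=0$, we have $a_1=1$ and $c=d$ almost surely, and $c=1$ with probability $\frac12$. If $\omega>0$, then $c=j$ as in Step~1. If $\omega=0$, then $s=0$, and the organizer does not randomize, as in Step~3. So $c=1$ has probability $(1-\epsilon)/2$ or $(1+\epsilon)/2$, a contradiction.

\subsection{Proof of Proposition~\ref{prop-general}}

\subsubsection{Backward induction}

Let $G^*$ be the extension of $G$ with the same silent stages and with a uniform signal at every other stage. It has the same sets of histories $\bar H_t$ as the given extension. If the signal is regarded as part of the state, then $G^*$ is a continuous dynamic game with atomless transitions in the sense of \cite{HS2015}.

The next lemma records what they prove for such a game. It consists of their Lemmas~20 and~22 and Proposition~5, in the version of their Subsection~5.5, which holds at every history. Our $E_t$ is their $Q_t^\infty$. Its construction does not involve past signals, because these do not affect the continuation game. Integrating out the current uniform signal produces the convex hull in the formula for $P_t$.

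\begin{lem}[He and Sun]\label{lem-HS}
There are upper hemicontinuous correspondences $E_t$ from $\bar H_{t-1}$ to $\bR^n$, $t\ge1$, which have nonempty compact values, do not depend on the signals, and have the properties below. For $x\in A_t(h)$, put
$$P_t(h,x)=\begin{cases}E_{t+1}(h,x),&\mbox{if stage $t$ is silent};\\ \int\co E_{t+1}(h,x,s)\,f_{t0}(ds|h,x),&\mbox{otherwise}.\end{cases}$$
\begin{enumerate}
\item $E_t(h)$ lies in the closed convex hull of the payoffs of the infinite histories that extend $h$. If no stage is silent, it is the set of subgame-perfect equilibrium payoffs of $G^*$ at $h$.
\item Let $g$ be a Borel selection of $P_t(h,\cdot)$. Let $\sigma$ be a Nash equilibrium of the game on $A_t(h)$ with payoff function $g$, which is pure if stage $t$ is silent. Then $\int g\,d\sigma\in E_t(h)$.
\item For each Borel selection $q$ of $E_t$, there are a jointly Borel selection $g$ of $P_t$ and a Borel mapping $h\mapsto\sigma(h)$ such that, for every $h$, the pair $g(h,\cdot)$, $\sigma(h)$ is as in (2) and $\int g(h,x)\,\sigma(dx|h)=q(h)$.
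\end{enumerate}
\end{lem}

By Lemma~\ref{lem-known}~(1), $P_t$ is a Borel mapping into $\cK$.\footnote{When applying Lemma~\ref{lem-known}, we extend correspondences by the value $\{0\}$ to infeasible states.} It is convex valued if stage $t$ is not silent.

\subsubsection{Forward induction}

Call a Borel selection $q_t$ of $E_t$ \emph{admissible} if $q_t(h)$ is $D_t$-extreme in $E_t(h)$ for every $h$.

Let $\sigma_t$ be a Borel profile of mixed actions at stage $t$, and $q_{t+1}$ a Borel selection of $E_{t+1}$. Say that $(\sigma_t,q_{t+1})$ \emph{supports} $q_t$ if, for every $h\in\bar H_{t-1}$, $\sigma_t(h)$ is a Nash equilibrium with payoff vector $q_t(h)$ of the game on $A_t(h)$ with payoff function
\begin{equation}\label{eq-support}
x\mapsto\iint q_{t+1}(h,x,s,r)\,\mu_t(dr)\,f_{t0}(ds|h,x).
\end{equation}
At a silent stage, (\ref{eq-support}) is read as $q_{t+1}(h,x)$. Note that it uses the given law $\mu_t$.

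\begin{lem}\label{lem-forward}
Under the assumptions of Proposition~\ref{prop-general}, every admissible $q_t$ is supported by a pair $(\sigma_t,q_{t+1})$ in which $q_{t+1}$ is admissible. If stage $t$ is silent or $|J_t|=1$, then $\sigma_t$ can be chosen deterministic.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem-HS}~(3) to $q_t$ to obtain $g$ and $\sigma_t$. In Step~1 we make the values of $g$ $J_t$-extreme, in Step~2 we purify $\sigma_t$, and in Step~3 we represent $g$ in the form (\ref{eq-support}).

\medskip
Step 1. Put
$$C(h)=E_t(h)^{D_t}(q_t(h)),\qquad L(h,x)=P_t(h,x)^{J_t}(g(h,x)).$$
Fix $h$, and let $g'$ be a Borel selection of $L(h,\cdot)$. Since $I_t\subseteq J_t$, the active players have the same payoffs under $g'$ as under $g(h,\cdot)$. So $\sigma_t(h)$ is a Nash equilibrium for $g'$. By Lemma~\ref{lem-HS}~(2), its payoff vector lies in $E_t(h)$. Since $D_t\subseteq J_t$, that vector lies in $C(h)$. It follows that
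$$\int\co L(h,x)\,\sigma_t(dx|h)\subseteq\co C(h),$$
because $L$ is convex valued if the stage is not silent, and $\sigma_t(h)$ is a point mass if it is silent.

The vector $q_t(h)$ belongs to the left side and is an extreme point of the right side. By Lemma~\ref{lem-convex}~(2), $g(h,x)\in\ext\co L(h,x)$ for $\sigma_t(h)$-almost all $x$.

On the Borel set of pairs $(h,x)$ where this fails, redefine $g(h,x)$ as $\lex L(h,x)$. This does not change $L$, the payoffs of the active players, or the integral of $g(h,\cdot)$ under $\sigma_t(h)$. Now $g(h,x)$ is $J_t$-extreme in $P_t(h,x)$ for all $(h,x)$.

\medskip
Step 2. If the stage is silent or has no active player, then $\sigma_t$ is already deterministic. Suppose that $I_t=J_t=\{i\}$. The maximum of $g_i(h,\cdot)$ is $q_{ti}(h)$, and $\sigma_t(h)$ is concentrated on the maximizers. Each maximizer $x$ is a pure equilibrium. By Lemma~\ref{lem-HS}~(2) and the inclusion $D_t\subseteq\{i\}$, it satisfies $g(h,x)\in C(h)$.

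A probability measure on a compact convex set whose mean is an extreme point is concentrated at that point. Hence $g(h,x)=q_t(h)$ for $\sigma_t(h)$-almost all $x$. By Lemma~\ref{lem-known}~(3), there is a Borel selection $x(h)$ of $A_t(h)$ with $g(h,x(h))=q_t(h)$. Replace $\sigma_t(h)$ by the point mass at $x(h)$.

\medskip
Step 3. If the stage is silent, put $q_{t+1}=g$. This is admissible because $D_{t+1}=J_t$.

Otherwise, let $k=|J_t|$. By Lemma~\ref{lem-convex}~(3),
\begin{equation}\label{eq-face}
\dim F\big(P_t(h,x),g(h,x)\big)\le k\qquad\mbox{for all }(h,x).
\end{equation}
By Lemma~\ref{lem-convex}~(4), we can write $g=\sum_{j=0}^k\lambda_jz_j$, where $\lambda(h,x)\in\Delta_k$ and $z_j(h,x)\in\ext P_t(h,x)$ are Borel. By Lemma~\ref{lem-known}~(1), there are Borel selections $y_j$ of $\co E_{t+1}$ with
$$z_j(h,x)=\int y_j(h,x,s)\,f_{t0}(ds|h,x).$$
By Lemma~\ref{lem-convex}~(2), $y_j(h,x,s)\in\ext\co E_{t+1}(h,x,s)$ for $f_{t0}(\cdot|h,x)$-almost all $s$. Wherever this fails, redefine $y_j$ as $\lex E_{t+1}$. The integrals are unchanged. Every value of $y_j$ is now an extreme point of $\co E_{t+1}$, and so belongs to $E_{t+1}$.

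If $\mu_t$ is $k$-fine, take $\psi$ from Lemma~\ref{lem-partition} and put
$$q_{t+1}(h,x,s,r)=y_{\psi(\lambda(h,x),r)}(h,x,s).$$
Then (\ref{eq-support}) equals $\sum_j\lambda_jz_j=g$.

Suppose instead that the transitions at stage $t$ are atomless. By Lemma~\ref{lem-known}~(2), $g(h,x)$ belongs to the integral of the correspondence $s\mapsto\{y_0(h,x,s),\ldots,y_k(h,x,s)\}$. Lemma~\ref{lem-known}~(1) gives a jointly Borel selection of this correspondence with integral $g$. Take it as $q_{t+1}$, ignoring $r$.

In both cases $q_{t+1}$ is admissible, because $D_{t+1}=\emptyset$, and $(\sigma_t,q_{t+1})$ supports $q_t$.
\end{proof}

\subsubsection{Infinite horizon case}

\begin{lem}\label{lem-verify}
Suppose that, for every $t\ge1$, $q_t$ is a Borel selection of $E_t$ and is supported by $(\sigma_t,q_{t+1})$. Then $\sigma=(\sigma_t)$ is a subgame-perfect equilibrium of the extended game, with payoff $q_t(h)$ at each $h\in\bar H_{t-1}$.
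\end{lem}

\begin{proof}
Start at $h\in\bar H_{t-1}$, and let $h_m$ be the random history after stage $m\ge t-1$. Under $\sigma$, the process $q_{m+1}(h_m)$ is a bounded martingale. If player $i$ alone changes his strategy, its $i$-th coordinate is a bounded supermartingale, by the Nash property at each stage. By Lemma~\ref{lem-HS}~(1) and continuity at infinity, $q_{m+1}(h_m)$ converges to $u$ along every infinite history. By bounded convergence, $\sigma$ pays $q_t(h)$, and any deviation pays player $i$ at most $q_{ti}(h)$.
\end{proof}

Let $q_1$ be any Borel selection of $\ext\co E_1$, for instance $\lex E_1$. It is admissible. Apply Lemma~\ref{lem-forward} at $t=1,2,\ldots$, and then Lemma~\ref{lem-verify}. This proves Proposition~\ref{prop-general}, with an equilibrium whose payoff is $q_1$. \qed

\subsection{Proofs of Theorem~\ref{thm-main} and Corollary~\ref{coro-entropy}}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
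No stage of $G[\mu]$ is silent, so $J_t=I_t$. A $k$-fine law is $k'$-fine for all $k'\le k$. Hence Proposition~\ref{prop-general} shows that (1) implies (2), with deterministic play at stages with one active player. To obtain a prescribed extreme payoff at a given starting point, let $q_1$ take that value there and equal $\lex E_1$ elsewhere.

Statement (2) implies (3) because $\Gamma_k$ has width $k$. If (3) holds, then $\Gamma(\lambda)[\mu]$ has a subgame-perfect equilibrium for every $\lambda\in\Delta_k$. By Proposition~\ref{prop-example} and Lemma~\ref{lem-partition}, $\mu$ is $k$-fine.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro-entropy}]
For a law with finite support, $T_j=0$ at the last atom. This gives (1). An atomless law is $k$-fine for all $k$, whereas $kp_1\le T_1$ fails for large $k$ if there is an atom. This gives (3).

For (2), let $\mu$ be purely atomic and $k$-fine. Put $w_j=T_j/p_j\ge k$. Then $T_{j-1}/p_j=1+w_j$ and $T_{l-1}/T_l=1+1/w_l$, so
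$$\frac1{p_j}=(1+w_j)\prod_{l<j}\Big(1+\frac1{w_l}\Big).$$
Since $\sum_{j>l}p_j=T_l=p_lw_l$, the entropy equals
$$\sum_jp_j\log_2(1+w_j)+\sum_lp_lw_l\log_2\Big(1+\frac1{w_l}\Big)=\sum_jp_j\,\phi(w_j),$$
where $\phi(w)=(w+1)\log_2(w+1)-w\log_2w$. The function $\phi$ is strictly increasing. So the entropy is at least $\phi(k)$, with equality if and only if $w_j=k$ for all $j$. This condition is equivalent to $p_j=k^{j-1}/(k+1)^j$ for all $j$, and such a law is $k$-fine.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-n}}

Since $|J_t|\le n$, Proposition~\ref{prop-general} shows that (1) implies (2).

Suppose that $\mu$ is not $n$-fine. By Lemma~\ref{lem-partition}, it fails to generate some $\lambda\in\Delta_n$. Take $v$ and $x^*$ from Lemma~\ref{lem-rigid}. Let $\kappa(x)$ be the minimum of $1$ and the distance from $x$ to $x^*$. Consider the following continuous dynamic game $G$.
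\begin{enumerate}
\item The players choose a profile $x$ of the game in Lemma~\ref{lem-rigid}. Nature then draws $s\in[0,1]^{n+1}$ with law $\sum_{j=0}^n\lambda_j\delta_{\kappa(x)e_j}$.
\item Player $1$ chooses to stop or to continue.
\item Player $n$ chooses $c\in\{0,\ldots,n-1\}$.
\end{enumerate}
The outcome is $o=n$ if player $1$ stops, and $o=c$ otherwise. Each player $i$ receives $v_i(x)+\frac12\one_{\{o=i\}}$. Two players receive additional terms:
\begin{itemize}
\item player $1$ gets $s_n-\kappa(x)$ if he stops, and $s_0+\cdots+s_{n-1}-\kappa(x)$ if he continues;
\item player $n$ gets $s_c+s_n\one_{\{c=0\}}-\kappa(x)$.
\end{itemize}
Stages~2 and~3 are solitary. Suppose that $G\langle\mu\rangle$ has a subgame-perfect equilibrium that is deterministic at these stages.

Let $x\ne x^*$ and $s=\kappa(x)e_j$. The choice of $c$ affects player $n$ only through his additional term. If $j<n$, he chooses $c=j$, and player $1$ strictly prefers to continue. If $j=n$, he chooses $c=0$, and player $1$ strictly prefers to stop. In both cases $o=j$ and the additional terms vanish. So player $i$ expects $v_i(x)+\lambda_i/2$ after $x$.

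After $x^*$, we have $s=0$, and $o$ is a Borel function of the signal $r_1$. Its law $\lambda'$ is generated by $\mu$, so $\lambda'\ne\lambda$. Player $i$ expects $v_i(x^*)+\lambda_i'/2$.

Put $b_i=(\lambda_i'-\lambda_i)/2$ for $1\le i\le n$. Then $b\in[-\frac12,\frac12]^n\setminus\{0\}$, and play at stage~1 is a Nash equilibrium for the payoff function $v(x)+\one_{\{x=x^*\}}b$. This contradicts Lemma~\ref{lem-rigid}. \qed

\subsection{Proof of Proposition~\ref{prop-perfect}}

Clearly (2) implies (3).

To see that (3) implies (1), put $k=n-1$ and fix $\lambda\in\Delta_k$. Split stage~2 of $\Gamma(\lambda)$ into $k$ solitary stages, at which the participants choose $a_1,\ldots,a_k$ in turn, and one stage for Nature. This gives an $n$-player game with perfect information. The only signal drawn before the last move is the one that follows Nature's stage.

The proof of Proposition~\ref{prop-example} applies to this game. Indeed, after $\theta>0$ participant $i$ still expects $a_i\theta$ whatever the other participants do. After $\theta=0$ he can still secure $0$ by never buying a ticket. Hence $\mu$ generates $\lambda$. As $\lambda$ was arbitrary, $\mu$ is $(n-1)$-fine by Lemma~\ref{lem-partition}.

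It remains to show that (1) implies (2). We repeat the forward induction with a different invariant. Let $e_1,\ldots,e_n$ now be the unit vectors of $\bR^n$. For $v\in E\in\cK$, put
$$\tau_l(E,v)=\max\{\tau\ge0\colon v+\tau e_l\in E\}.$$
This function is upper semicontinuous, hence Borel. Call $v$ \emph{maximal in $E$} if $\tau_l(E,v)=0$ for some $l$.

Take $E_t$ from Lemma~\ref{lem-HS}. The selection $q_1=\lex E_1$ is everywhere maximal. By Lemma~\ref{lem-verify}, it suffices to show that each everywhere maximal Borel selection $q_t$ of $E_t$ is supported by a deterministic $\sigma_t$ and an everywhere maximal $q_{t+1}$.

\medskip
1. Stage $t$ is solitary, with active player $i$. Lemma~\ref{lem-HS}~(3) gives a selection $g$ of $E_{t+1}$ and a Borel maximizer $x(h)$ of $g_i(h,\cdot)$ with $g(h,x(h))=q_t(h)$. Let $\sigma_t(h)$ be the point mass at $x(h)$, and put
$$q_{t+1}(h,x)=\begin{cases}q_t(h),&\mbox{if }x=x(h);\\ \lex\big(E_{t+1}(h,x)^{\{i\}}(g(h,x))\big),&\mbox{otherwise}.\end{cases}$$
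Player $i$ has the same payoffs as under $g$, so this pair supports $q_t$.

For $x\ne x(h)$, the vector $q_{t+1}(h,x)$ has $\tau_l=0$ for each $l\ne i$. Such an $l$ exists because $n\ge2$. For $x=x(h)$, suppose that $q_t(h)+\tau e_l\in E_{t+1}(h,x(h))$ with $\tau\ge0$. If this vector replaces $g(h,x(h))$, then $x(h)$ remains optimal. So the vector lies in $E_t(h)$ by Lemma~\ref{lem-HS}~(2). As $q_t(h)$ is maximal in $E_t(h)$, it is therefore maximal in $E_{t+1}(h,x(h))$.

\medskip
2. Stage $t$ has no active player. Let $x$ be the only action profile at $h$. By Lemma~\ref{lem-HS}~(2) and~(3), $q_t(h)\in P_t(h,x)\subseteq E_t(h)$. Being maximal, $q_t(h)$ is not an interior point of the convex set $P_t(h,x)\subseteq\bR^n$. Thus (\ref{eq-face}) holds with $g=q_t$ and $k=n-1$. Since $\mu$ is $(n-1)$-fine, the construction that follows (\ref{eq-face}) gives a Borel selection $q_{t+1}$ of $E_{t+1}$ for which (\ref{eq-support}) equals $q_t(h)$.

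Fix $h$, and choose $l$ with $\tau_l(E_t(h),q_t(h))=0$. Let $\bar\tau$ be the expectation of $\tau_l(E_{t+1},q_{t+1})$ under $f_{t0}(\cdot|h,x)\otimes\mu$. The mapping $q_{t+1}+\tau_l(E_{t+1},q_{t+1})e_l$ is a selection of $E_{t+1}$. Integrating it first over $r$ and then over $s$ gives
$$q_t(h)+\bar\tau e_l\in P_t(h,x)\subseteq E_t(h).$$
Hence $\bar\tau=0$, and $q_{t+1}(h,x,s,r)$ is maximal for almost all $(s,r)$. On the Borel set of histories where $q_{t+1}$ is not maximal, redefine it as $\lex E_{t+1}$. The new selection is everywhere maximal and still supports $q_t$. \qed

\end{document}
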